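# RARE MISSING ANSWERS UNRAVEL PEER PAYMENTS BELOW TWICE-CHANCE AGREEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LLM agents paid for agreement sometimes fail to answer, and an agent's token count can warn it that its peers may have failed. We ask whether truthful reporting survives when such failures are arbitrarily rare. For identical agents paid by excess agreement, under the usual sign condition, it survives exactly when agreement on every label is at least twice chance. We also give the exact criterion for heterogeneous agents. In the symmetric model with $L$ labels, a suitable fine for missing reports lowers the required agreement from $2/L$ to $2/(L+1)$. No label-neutral pair score that rewards accuracy has a lower threshold, however many questions it uses.

## 1 INTRODUCTION

A peer payment must say what a missing answer is worth. The excess-agreement score rewards matches on the same question and subtracts matches across questions (Dasgupta & Ghosh, 2013; Shnayder et al., 2016). Anonymous (2026) apply it to LLM agents, whose calls have output caps and sometimes fail together. They fit rules that withhold an answer according to its label and token count. These rules can profit when the score averages over valid reports only. When the score counts every assignment, the fitted rules in their main study withhold nothing.

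That test holds the peers' behavior fixed. In equilibrium, an agent who expects its peers to fail may withhold, and its silence gives others a reason to withhold too. **When does truthful reporting survive an arbitrarily small rate of missing answers?** We answer this for the fixed-assignment score, and then find how far a change of score can improve the answer.

Earlier work identifies other threats from extra information. Gao et al. (2016) show that a cheap shared signal can create an equilibrium that pays better than truth. Frongillo et al. (2026) and Yu & Zhang (2026) show that truth can stop being an equilibrium when extra information helps predict a peer's answer. Schoenebeck et al. (2021) design mechanisms for crowds containing adversaries. Here every agent is rational, and the extra information says nothing about any peer's answer. It can nevertheless remove every equilibrium near truth.

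The contagion behind our results is that of Rubinstein (1989) and Carlsson & van Damme (1993), and our notion of survival adapts Kajii & Morris (1997). Potential functions give sufficient conditions for such robustness (Ui, 2001; Morris & Ui, 2026). Selection and necessity results are known for supermodular games (Frankel et al., 2003; Oyama & Takahashi, 2020). Those results do not directly cover our game: agents can change labels, and each report raises the peers' cross-question penalty. To our knowledge, the thresholds below are the first to say exactly when a peer payment withstands rare correlated failures.

## 2 Reports, Failures and Survival

**Who reports what.** There are $n\ge2$ agents and $m\ge2$ independent, identically distributed questions with labels $[L]$, $L\ge2$. Reasoning settings are fixed until Section 5.2. On each question agent $i$ obtains an answer $Z_i$ and sends $R_i\in[L]\cup\{\perp\}$, where $\perp$ is silence. Write $\pi_i(b)=P(Z_i=b)>0$ and $P_{ij}(z,b)=P(Z_i=z,Z_j=b)$. The report frequencies are $\mu_i(b)=P(R_i=b)$, and *coverage* is $x_i=\sum_{b\in[L]}\mu_i(b)$.

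**How agents are paid.** Let $e(a,b)=\mathbf 1\{a=b\ne\perp\}$. The fixed-assignment pair score averages $e(R_i^k,R_j^k)-e(R_i^k,R_j^l)$ over questions $k\ne l$. We also allow a fine $\beta\ge0$ for missing reports. Agent $i$ maximizes

$$q_i=\frac1{n-1}\sum_{j\ne i}(M_{ij}-B_{ij})-\beta(1-x_i),\qquad M_{ij}=\mathbb E\,e(R_i,R_j),\quad B_{ij}=\sum_{b\in[L]}\mu_i(b)\mu_j(b).\tag{1}$$

The score of Anonymous (2026) has $\beta=0$.

**How calls fail.** An *environment* draws a state $\omega$ for each question, independently of the answers. Agent $i$ observes $Z_i$ and a context $C_i(\omega,Z_i)$, such as a token count. At some answer–context pairs the call fails and the report must be $\perp$. The *failure rate* is $\max_iP(i\text{ fails})$. The environment is *answer-independent* if contexts and failures depend on $\omega$ alone.

For each $b$ and $i\ne j$, we require the law of $(C_i(\omega,b),C_j(\omega,b))$ to have a density with respect to the product of its marginals (cf. Milgrom & Weber, 1985). Countable contexts satisfy this, as do all our examples.

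**What survival means.** A policy maps answer and context to a distribution over reports and is applied independently on each question. Equilibrium means Nash equilibrium in these policies. *Truth survives* if, for every $\delta>0$, there is $\varepsilon>0$ such that every environment with failure rate at most $\varepsilon$ has an equilibrium with $P(R_i\ne Z_i)\le\delta$ for all $i$. One good equilibrium is enough.

**A token cap.** In our main example, agent $i$ observes the fraction $Ue^{\eta_i}$ of its token allowance that the call needs. The call fails when this exceeds one. The common difficulty $U$ is uniform on $(0,1)$. The noises $\eta_i$ are independent of $U$ and of each other. They have a common density $g\in C^1(\mathbb R)$ that is positive on $(0,\sigma)$ and zero elsewhere. We call $\tau_i=\log U+\eta_i$ the *count*, so failure means $\tau_i>0$. The failure rate is $1-\mathbb Ee^{-\eta_i}\le\sigma$.

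**The symmetric model.** Some results use the signal model of Anonymous (2026). True labels are uniform. Given the true label, answers are independent, correct with probability $p\in(1/L,1)$, and otherwise uniform over the wrong labels. A peer holds one's own answer with probability $A$ and each other label with probability $A'$, where

$$A=p^2+\frac{(1-p)^2}{L-1},\qquad A'=\frac{1-A}{L-1},\qquad 0<A'<\frac1L<A<1.$$

## 3 Can a token cap unravel truthful reporting?

Consider an agent just below the cap in the symmetric model. About half of its peers have failed, so answering earns about $A/2$ in matches. The cross-question penalty is still about $1/L$. If $A<2/L$, the agent withholds, and agents with slightly lower counts then face the same decision. They might also escape by changing labels. The next theorem covers every such response.

**Theorem 1 (Twice-chance law).** *Let $\beta=0$. For every answer law and every $\sigma>0$, every equilibrium of the token-cap environment satisfies*

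$$\sum_{i<j}M_{ij}\ \ge\ 2\sum_{i<j}B_{ij}.\tag{2}$$

The failure rate does not appear in (2). Suppose that under complete truthful reporting, $2B_{ij}-M_{ij}$ averages $\gamma>0$ over pairs. Each of $M_{ij}$ and $B_{ij}$ differs from its truthful value by at most $P(R_i\ne Z_i)+P(R_j\ne Z_j)$. Every equilibrium therefore loses or changes at least a fraction $\gamma/6$ of all answers, however rarely the cap binds.

When agents send no false labels, we can compute the loss.

**Proposition 2 (Coverage under a cap).** *In the symmetric model let $\beta=0$ and $LA/2\le e^{-\sigma}$. Every token-cap equilibrium with $R_i\in\{Z_i,\perp\}$ for all $i$ has mean coverage at most $LA/2$. Some such equilibrium has coverage at least $e^{-\sigma}LA/2$.*

Appendix B proves both results. For yes/no questions, the best such coverage tends to the agreement rate $A$ as $\sigma\to0$. Agents with 80% accuracy answer at most 68% of the questions, even if only one call in a million fails.

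## 4 Which populations survive rare failures?

Inequality (2) averages over labels and agents. Failures can also concentrate on one label or one model family. We now allow every environment and heterogeneous agents, under the sign condition

$$\sum_{j\ne i}\big[P(Z_j=b\mid Z_i=z)-\pi_j(b)+\beta\big]<0\qquad\text{for all }i\text{ and }z\ne b.\tag{3}$$

It says that a false label earns less than silence against truthful peers. For $\beta=0$ it follows from the usual assumption of negative off-diagonal covariances.

For a label $b$ and a set $S$ of agents, define

$$\Gamma_b(S)=\sum_{\substack{i<j\\ \{i,j\}\cap S\ne\emptyset}}P_{ij}(b,b)\;-\;\sum_{i\in S}\sum_{j\ne i}\pi_i(b)\big(\pi_j(b)-\beta\big).\tag{4}$$

This compares the matches lost when $S$ withholds $b$ with the penalties its members avoid. A pair inside $S$ loses one match but avoids two penalties.

**Theorem 3 (Exact survival criterion).** *Under (3), truth survives if and only if $\Gamma_b(S)\ge0$ for every label $b$ and every set $S$. In that case every environment with sufficiently small failure rate $\varepsilon$ has an equilibrium with no false labels and $P(R_i\ne Z_i)=O(\sqrt\varepsilon)$. The bound is $O(\varepsilon)$ if all inequalities with $S\ne\emptyset$ are strict. The constants do not depend on the environment.*

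Appendix C gives the proof.

**Identical agents.** If all pairs have the same law $P$, with marginal $\pi$, then

$$\Gamma_b(S)=|S|\left[\tfrac{2n-|S|-1}{2}\,P(b,b)-(n-1)\pi(b)\big(\pi(b)-\beta\big)\right].$$

The bracket is smallest at $|S|=n$. The criterion becomes

$$P(Z_j=b\mid Z_i=b)\ \ge\ 2\big(\pi(b)-\beta\big)\qquad\text{for every }b.\tag{5}$$

Adding agents therefore does not help. Without a fine, a label with frequency above one half violates (5) even if agents never err. A binary task passes only with balanced labels and perfect agreement. In the symmetric model the criterion is $A\ge2/L$.

The ten-option experiment of Anonymous (2026) has mean score about $0.67$. Its mean $B_{ij}$ is thus at most $0.33$, and it satisfies (2). Our results are consistent with that experiment, but they show that its conclusion about withholding need not carry over to fewer options or skewed labels.

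## 5 Can a different payment prevent unraveling?

### 5.1 A moderate fine reaches the best threshold

A fine makes silence less attractive. If it is too large, an agent who expects no support for its own answer reports another label, and false labels spread in place of silence.

**Theorem 4 (The window for fines).** *In the symmetric model, truth survives under a fine $\beta\ge0$ if*

$$\frac1L-\frac A2\ \le\ \beta\ <\ \frac1L-A'.\tag{6}$$

*It does not survive if $\beta<1/L-A/2$ or if $\beta>1/L-A'$.*

The window is nonempty exactly when $A>2A'$, that is, when $A>2/(L+1)$. A prohibitive fine fails at every accuracy below one.

More elaborate scores do not lower this threshold. A *pair score* is any real function of two agents' report vectors, and each agent receives its average over peers. It is *neutral* if applying one label permutation to both vectors leaves it unchanged.

Under complete truthful reporting in the symmetric model, the expected score is a polynomial in $A$. The score *rewards accuracy* if this polynomial has positive derivative at the actual $A$. Without this property, a truthful agent with positive marginal cost would gain by cutting its effort. Raw agreement, excess agreement with either denominator, and determinant mutual information (Kong, 2020) are all neutral and reward accuracy.

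**Theorem 5 (Limit of neutral scores).** *In the symmetric model let $A<2/(L+1)$. For every $n$ and $m$, truth survives under no neutral pair score that rewards accuracy.*

Appendix D proves both theorems. Table 1 converts the thresholds to accuracies. The three-label example of Anonymous (2026) has $p\approx0.633$ at maximum effort, which is below both.

Table 1: Accuracy thresholds for survival in the symmetric model.

| Score | Formula | $L=2$ | $L=3$ | $L=4$ | $L=10$ |
|---|---|---|---|---|---|
| Excess agreement | $(1+\sqrt{L-1})/L$ | 1 | 0.805 | 0.683 | 0.400 |
| Best neutral pair score | $\big(1+\frac{L-1}{\sqrt{L+1}}\big)/L$ | 0.789 | 0.667 | 0.585 | 0.371 |

### 5.2 What happens when failed calls guess?

An operator could replace each failure by a cheap guess, such as the longest option. Following Gao et al. (2016), model the guess as a uniform label $G$ seen by every agent. Let $G$ and the answers be jointly independent of the counts.

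Each agent now also chooses an effort $s_i\in[0,1]$ and maximizes $rq_i-c(s_i)$, with $r>0$ and $c$ strictly increasing. Effort may affect the answers in any way. Counts are measured relative to the allowance, and we hold their law fixed.

**Theorem 6 (A shared guess takes over).** *Suppose that calls above the token cap report $G$. For every reward, fine and $\sigma>0$, the unique equilibrium outcome is that every agent exerts zero effort and reports $G$ almost surely.*

This removes the truthful equilibrium and all the partition equilibria of Anonymous (2026). For this score, the uninformative outcome that pays better in Gao et al. (2016) becomes the only outcome.

### 5.3 An exact repair for answer-independent failures

Under a token cap, the problem is that an agent pays the cross-question penalty even when its peer is absent. Consider the average over $k\ne l$ of

$$\mathbf 1\{R_j^k\ne\perp,\ R_j^l\ne\perp\}\,\big[e(R_i^k,R_j^k)-e(R_i^k,R_j^l)\big].\tag{7}$$

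It equals excess agreement on complete reports, and no report changes its denominator.

**Proposition 7 (Penalizing only when the peer answers).** *Suppose $P_{ij}(z,b)<\pi_i(z)\pi_j(b)$ for all $i\ne j$ and $z\ne b$. Under (7), reporting every available answer is an equilibrium in every answer-independent environment, at any failure rate.*

Appendix E proves Theorem 6 and Proposition 7. Since (7) is neutral and rewards accuracy, Theorem 5 shows that answer-independence cannot be dropped.

## 6 Toward failure-tolerant peer payments

**Test agreement as well as deviations.** Under (3), failures at rate $\varepsilon$ leave only an $O(\varepsilon)$ gain from deviating against truthful peers. A one-agent test can therefore look reassuring when no equilibrium is near truth. The quantities in (4) need no answer keys and can be estimated alongside that test. Our results concern exact equilibria and do not say how quickly learners would unravel.

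**Match the repair to the failure.** Score (7) suffices when failures are unrelated to answers. In the symmetric model, a fine inside (6) also handles failures that depend on answers. Filling gaps with a shared guess can be much worse than leaving them empty.

**Look beyond neutral pair scores.** Theorem 5 does not cover scores that favor particular labels, compare three agents at once or use audits. We have also not settled the case $A=2/(L+1)$, or the upper endpoint of a nonempty window (6).

**Conclusion.** Counting every assignment removes the incentive to shrink a denominator, but it lets silence spread between agents. Twice-chance agreement is exactly what stops that spread among identical agents. In the symmetric model, a moderate fine attains the best threshold available to neutral pair scores.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been refereed or machine-checked.

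## REPRODUCIBILITY STATEMENT

Appendices A–E contain all proofs. No experiments were run.

## REFERENCES

Anonymous. Incentivizing reasoning effort in LLM agents without ground-truth feedback. Submission to ICLR 2027, 2026.

Hans Carlsson and Eric van Damme. Global games and equilibrium selection. *Econometrica*, 61(5), 1993.

Anirban Dasgupta and Arpita Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. In *WWW*, 2013.

David Frankel, Stephen Morris, and Ady Pauzner. Equilibrium selection in global games with strategic complementarities. *Journal of Economic Theory*, 108(1), 2003.

Rafael Frongillo, Ian Kash, and Mary Monroe. Peer prediction with more signals than reports. In *EC*, 2026. arXiv:2503.16280.

Xi Alice Gao, James R. Wright, and Kevin Leyton-Brown. Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse. arXiv:1606.07042, 2016.

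Atsushi Kajii and Stephen Morris. The robustness of equilibria to incomplete information. *Econometrica*, 65(6), 1997.

Yuqing Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. In *SODA*, 2020.

Paul Milgrom and Robert Weber. Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 10(4), 1985.

Stephen Morris and Takashi Ui. Incomplete information robustness. arXiv:2502.19075, version of September 2026.

Daisuke Oyama and Satoru Takahashi. Generalized belief operator and robustness in binary-action supermodular games. *Econometrica*, 88(2), 2020.

Ariel Rubinstein. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review*, 79(3), 1989.

Grant Schoenebeck, Fang-Yi Yu, and Yichi Zhang. Information elicitation from rowdy crowds. In *WWW*, 2021.

Victor Shnayder, Arpit Agarwal, Rafael Frongillo, and David C. Parkes. Informed truthfulness in multi-task peer prediction. In *EC*, 2016.

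Takashi Ui. Robust equilibria of potential games. *Econometrica*, 69(5), 2001.

Arvind Yedla, Yung-Yih Jian, Phong S. Nguyen, and Henry D. Pfister. A simple proof of threshold saturation for coupled scalar recursions. In *International Symposium on Turbo Codes and Iterative Information Processing*, 2012.

Fang-Yi Yu and Yuang Zhang. Speakeasy: Auditing cheap signals in peer prediction. arXiv:2612.31719, 2026.

## A TWO TOOLS

**Freezing the penalty.** Fix an equilibrium of (1). Put $\nu_j(b)=\mu_j(b)-\beta$ and $\nu_j(\perp)=0$. Up to the factor $1/(n-1)$, agent $i$'s *gain* from sending $b$ instead of $\perp$ is

$$\sum_{j\ne i}\big[P(R_j=b\mid Z_i,C_i)-\nu_j(b)\big].\tag{8}$$

Silence has gain zero. Almost surely, an agent whose call has not failed sends a report of maximal gain. Holding $\nu$ at its equilibrium value, define

$$h(a_1,\dots,a_n)=\sum_{i<j}\big[e(a_i,a_j)-\nu_j(a_i)-\nu_i(a_j)\big].\tag{9}$$

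A change in agent $i$'s policy changes $\mathbb Eh(R)$ by exactly $n-1$ times the change in $q_i$. Hence no feasible unilateral deviation increases $\mathbb Eh(R)$.

**Shifting the count.** The first tool considers an agent who acts as if its count were slightly higher. Translating a profile and tracking a potential is an idea used in global games (Frankel et al., 2003) and coding theory (Yedla et al., 2012). The version below needs no monotonicity.

**Lemma 8 (Shift inequality).** *Let $X=(X_1,\dots,X_n)$ be independent of the counts. Let $R_i=f_i(X_i,\tau_i)$, where $f_i(x,t)=D_i(x)$ for $t>0$. Let $h$ be bounded. Suppose that, for every $i$ and $\delta>0$, replacing $R_i$ by $f_i(X_i,\tau_i+\delta)$ does not increase $\mathbb Eh(R)$. Then $\mathbb Eh(R)\ge\mathbb Eh(D)$, where $D=(D_i(X_i))_i$.*

*Proof.* For $y,d\in\mathbb R^n$ put

$$H(y)=\mathbb Eh\big(f_1(X_1,y_1),\dots,f_n(X_n,y_n)\big)-\mathbb Eh(D),\qquad K(d)=\int H(y)\prod_ig(y_i-d_i)\,dy.$$

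The function $H$ is bounded and vanishes when all $y_i>0$. Since $g$ is $C^1$ and supported in $[0,\sigma]$, the function $K$ is bounded and $C^1$ with bounded gradient. Also $K(\theta\mathbf 1)=0$ for $\theta\ge0$.

The variable $\log U$ has density $e^\theta$ on $\theta<0$. Thus

$$J(d):=\mathbb EH(\tau+d)=\int_{-\infty}^0e^\theta K(\theta\mathbf 1+d)\,d\theta$$

is $C^1$. The hypothesis gives $\partial_iJ(0)\le0$ for every $i$. For $\delta>0$, a change of variable gives

$$J(\delta\mathbf 1)=e^{-\delta}\int_{-\infty}^{\delta}e^\theta K(\theta\mathbf 1)\,d\theta=e^{-\delta}J(0).$$

Differentiating at zero yields $-J(0)=\sum_i\partial_iJ(0)\le0$. Finally, $J(0)=\mathbb Eh(R)-\mathbb Eh(D)$. □

In applications $X_i$ contains the agent's answer and its private randomness, so randomized policies are covered.

**Comparing cutoffs.** The second tool is the cutoff argument of Carlsson & van Damme (1993), applied to one label. Given $\tau_i=t\le0$, the noise $\eta_i$ has density proportional to $e^{-y}g(y)$, whatever $t$ is. Let $\tilde\eta$ have this law, independently of $\eta_j$. Then

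$$P(\tau_j\le t'\mid\tau_i=t)=P(\eta_j-\tilde\eta\le t'-t).\tag{10}$$

**Lemma 9 (Cutoff inequality).** *In the symmetric model, suppose that agents with answer $b$ face the token cap, and that no agent with another answer reports $b$. Let $N$ be the set of agents who report $b$ with positive probability. Suppose each $i\in N$ almost surely does so only when $\sum_{j\ne i}P(R_j=b\mid Z_i=b,\tau_i)\ge y_i$. Then $\sum_{i\in N}y_i\le A\binom{|N|}2$.*

*Proof.* For $i\in N$, let $t_i\le0$ be the essential supremum of the counts at which $i$ reports $b$. Let $\Psi$ be the distribution function of $\eta_j-\eta_i$. It is continuous and satisfies $\Psi(v)+\Psi(-v)=1$.

The weight $e^{-y}$ is decreasing, so $\tilde\eta$ is stochastically smaller than $\eta_i$. Hence (10) is at most $\Psi(t'-t)$. At almost every count $t$ where $i$ reports $b$, we therefore have $y_i\le A\sum_{j\in N\setminus\{i\}}\Psi(t_j-t)$. Let $t$ tend to $t_i$ and sum over $i\in N$. Each unordered pair contributes exactly $A$. □

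## B EQUILIBRIA UNDER A TOKEN CAP

*Proof of Theorem 1.* Apply Lemma 8 to (9) with $D_i=\perp$. The shifted policies are feasible because withholding is always allowed. We have $h(D)=0$ and, since $\beta=0$, $\mathbb Eh(R)=\sum_{i<j}(M_{ij}-2B_{ij})$. □

*Proof of Proposition 2.* Fix $b$. By (8), Lemma 9 applies with $y_i=\sum_{j\ne i}\mu_j(b)$, and these sum over $N$ to $(|N|-1)\sum_j\mu_j(b)$. If $|N|\ge2$, it follows that $\sum_j\mu_j(b)\le nA/2$. If $|N|\le1$, then $\sum_j\mu_j(b)\le1/L\le nA/2$. Summing over $b$ and dividing by $n$ proves the upper bound.

For the lower bound let $\alpha=P(\eta_j\le\tilde\eta)\le1/2$. The density of $\tilde\eta$ is at least $e^{-\sigma}g$, so $\alpha\ge e^{-\sigma}/2$. Since $LA\alpha\le e^{-\sigma}\le P(\tau_i\le0)$, some $t^*\le0$ has $P(\tau_i\le t^*)=LA\alpha$.

Let everyone report truthfully up to $t^*$ and withhold above it. Then $\mu_j(b)=A\alpha$. By (10), the probability $w(t)$ that a peer answers is nonincreasing in one's own count $t\le0$, and $w(t^*)=\alpha$. The gain per peer is $A(w(t)-\alpha)$ for the true answer and $A'w(t)-A\alpha$ for a false label. The second never exceeds the first. The first is nonnegative below $t^*$ and nonpositive above it. The profile is thus an equilibrium with coverage $LA\alpha$. □

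## C THE SURVIVAL CRITERION

The terms $P(Z_j=b\mid Z_i=z)-\pi_j(b)$ sum to zero over $b$. Condition (3) therefore makes the corresponding sum for $b=z$ positive. Consequently truth is a strict best response to complete truthful reports, and $\Gamma_b(\{i\})>0$ for all $b$ and $i$.

*Proof of sufficiency in Theorem 3.* We maximize a potential, as in Ui (2001), first allowing only the reports $Z_i$ and $\perp$. The function

$$W=\sum_{i<j}(M_{ij}-B_{ij})+(n-1)\beta\sum_ix_i$$

changes by $n-1$ times the change in $q_i$ when agent $i$ deviates. Any maximizer of $W$ is thus an equilibrium of the restricted game.

Fix $b$. Let $\varphi_i\in[0,1]$ be the probability that $i$ sends an answer $b$, as a function of $C_i(\omega,b)$. It must vanish on failures. Let $S$ be the random set of agents who would be silent if their answer were $b$. It is independent of the answers. Put $d_i=P(i\in S)=1-\mathbb E\varphi_i$. Label $b$ contributes

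$$\sum_{i<j}\Big[P_{ij}(b,b)\,\mathbb E(\varphi_i\varphi_j)-\pi_i(b)\pi_j(b)(1-d_i)(1-d_j)\Big]+(n-1)\beta\sum_i\pi_i(b)(1-d_i)$$

to $W$. Since $\mathbb E(\varphi_i\varphi_j)=P(i,j\notin S)$, this equals a constant minus

$$\Lambda_b=\mathbb E\,\Gamma_b(S)+\sum_{i<j}\pi_i(b)\pi_j(b)\,d_id_j.\tag{11}$$

We can therefore minimize each $\Lambda_b$ separately.

A minimizer exists. The feasible $\varphi_i$ form weak-* compact subsets of $L^\infty$. The joint density of two contexts can be approximated in $L^1$ by finite sums of products. Hence $\mathbb E(\varphi_i\varphi_j)$ is a uniform limit of weak-* continuous functions, and $\Lambda_b$ is continuous.

Without voluntary withholding, $d_i\le\varepsilon/\pi_i(b)$ and so $\Lambda_b=O(\varepsilon)$. The same bound holds at the minimizer. All terms of (11) are nonnegative, and $\Gamma_b(\{i\})>0$. It follows that

$$P(S=\{i\})=O(\varepsilon),\qquad P(i,j\in S)\le\sqrt{d_id_j}=O(\sqrt\varepsilon).$$

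Thus $d_i\le P(S=\{i\})+\sum_{j\ne i}P(i,j\in S)=O(\sqrt\varepsilon)$. If $\Gamma_b$ is positive on all nonempty sets, then $P(S\ne\emptyset)=O(\varepsilon)$ directly.

It remains to allow false labels. A peer sends $b$ only when its answer is $b$. Given $Z_i$, the context $C_i$ is independent of $Z_j$. At answer $z\ne b$, the gain (8) is therefore at most

$$\sum_{j\ne i}\big[P(Z_j=b\mid Z_i=z)-\pi_j(b)+\beta\big]+O(\sqrt\varepsilon).$$

By (3) this is negative for small $\varepsilon$. Silence beats every false label, so the profile is an equilibrium of the full game. □

*Proof of necessity in Theorem 3.* Fix $b$ and $S$. In the environment $\mathcal E(b,S)$, an agent in $S$ with answer $b$ observes its count and fails above the cap. In all other cases the agent has a constant context and never fails.

Suppose truth survives. Along a sequence $\sigma\to0$, these environments have equilibria with $P(R_i\ne Z_i)\to0$. At an answer with constant context, the gains (8) converge to their values against complete truthful reports. By strictness, the agent is eventually exactly truthful at that answer.

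The equilibria then have the form required by Lemma 8, with $D_i=\perp$ if $i\in S$ and $Z_i=b$, and $D_i=Z_i$ otherwise. The shifted policies are feasible, so $\mathbb Eh(R)\ge\mathbb Eh(D)$. Since $\nu_j(a)\to\pi_j(a)-\beta$ for every label $a$, the difference $\mathbb Eh(R)-\mathbb Eh(D)$ tends to $\Gamma_b(S)$. Hence $\Gamma_b(S)\ge0$. □

This half used (3) only to make truth a strict best response.

## D FINES AND NEUTRAL SCORES

*Proof of Theorem 4.* In the symmetric model, (3) reads $\beta<1/L-A'$ and (5) reads $\beta\ge1/L-A/2$. Theorem 3 gives survival on (6). Truth is a strict best response for every $\beta\ge0$, so the necessity proof excludes all $\beta<1/L-A/2$.

Now let $\beta>1/L-A'$. Choose $\lambda$ so large that

$$\lambda A'>1,\qquad \frac{\lambda A'}{\lambda+1}>\frac1L-\beta.\tag{12}$$

Put $\rho=P(\tau_i>0)\le\sigma$, with $\sigma$ small enough that $n\lambda\rho<1$. An agent with answer $1$ has a constant context and never fails. For other answers, the state determines one of the following cases.

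- With probability $1-n\lambda\rho$ the question is *ordinary*. Agents observe their counts, and nobody fails.
- For each $i$, with probability $\lambda\rho$ the question is *special for $i$*. Agent $i$ observes a count drawn from the law of $\tau_i$ given $\tau_i>0$, and does not fail. Every other agent with an answer other than $1$ observes a separate symbol and fails.

The failure rate is at most $n\lambda\sigma$. Suppose that along $\sigma\to0$ there are equilibria with $P(R_i\ne Z_i)\to0$. As in Appendix C, agents with answer $1$ eventually report $1$.

An agent with another answer and a positive count assigns probability at least $\lambda/(\lambda+1)$ to a question special for it. On such a question each peer sends $1$ with probability $A'$ and is otherwise silent. The agent's gain per peer from label $1$ is thus at least

$$\frac{\lambda A'}{\lambda+1}-\frac1L+\beta-o(1).$$

Its gain from any other label is at most $\frac1{\lambda+1}-\frac1L+\beta+o(1)$. By (12), it eventually reports $1$.

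All agents with positive counts therefore report $1$. Shifting a policy changes no report on a special question. Lemma 8 then applies conditionally on an ordinary question, with $D_i=1$, and gives $\mathbb E[h(R)\mid\text{ordinary}]\ge h(1,\dots,1)$. Dividing by $\binom n2$ and taking the limit,

$$A-2(1/L-\beta)\ \ge\ 1-2(1/L-\beta).$$

This contradicts $A<1$. □

*Proof of Theorem 5.* Let $Q$ be the law of a pair's reports on one question. The expectation of a pair score $\phi$ is the polynomial

$$\Phi(Q)=\sum_{\mathbf a,\mathbf b}\phi(\mathbf a,\mathbf b)\prod_{k=1}^mQ(a^k,b^k).$$

Let $u=\nabla\Phi$ at the complete truthful law. Both $\Phi$ and that law are invariant under label permutations. Hence $u(a,\perp)$ is the same for all $a\in[L]$, and

$$u(a,b)=u(1,2)+\zeta\,\mathbf 1\{a=b\}\qquad(a,b\in[L])$$

for some constant $\zeta$. The truthful law has diagonal entries $A/L$ and off-diagonal entries $(1-A)/(L(L-1))$. The derivative of the expected score in $A$ is therefore $\zeta$, so $\zeta>0$.

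Suppose truth survives. Take equilibria of $\mathcal E(1,[n])$ with $\sigma\to0$ and $P(R_i\ne Z_i)\to0$. Their pair laws $Q_{ij}$ satisfy $u_{ij}:=\nabla\Phi(Q_{ij})\to u$.

Agent $i$'s policies form a convex set, and each $Q_{ij}$ is affine in its policy. By the first-order condition, its equilibrium policy maximizes $\sum_{j\ne i}\mathbb E\,u_{ij}(R_i,R_j)$ with the $u_{ij}$ held fixed. Almost surely, then, it sends a label $a\in[L]$ only if

$$\sum_{j\ne i}P(R_j=a\mid Z_i,C_i)\ \ge\ \max_{b\in[L]}\sum_{j\ne i}P(R_j=b\mid Z_i,C_i)-o(1).\tag{13}$$

The error is uniform over answers and contexts.

At an answer $z\ne1$ the context is constant. The probabilities in (13) tend to $A$ for label $z$ and to $A'<A$ for the others. So eventually only agents with answer $1$ report $1$.

A peer with answer $2$ reports $2$ with probability $1-o(1)$, independently of the counts. Thus $P(R_j=2\mid Z_i=1,\tau_i)\ge A'-o(1)$. By (13), Lemma 9 applies to label $1$ with $y_i=(n-1)A'-o(1)$. Near-truthfulness gives $N=[n]$, so in the limit

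$$n(n-1)A'\ \le\ A\,n(n-1)/2.$$

This says $A\ge2/(L+1)$, a contradiction. □

## E SHARED GUESSES AND THE REPAIRED SCORE

*Proof of Theorem 6.* Fix an equilibrium and hold its efforts fixed. Include $G$ in every $X_i$ and apply Lemma 8 with $D_i=G$. For a pair $i<j$, put $y=(x_i+x_j)/2$ and $v=(\mu_i-\mu_j)/2$. Since $G$ is uniform, the pair's contribution to $\mathbb Eh(D)-\mathbb Eh(R)$ is

$$E_{ij}=1-M_{ij}+2B_{ij}-2y/L+2\beta(1-y).$$

The lemma gives $\sum_{i<j}E_{ij}\le0$. On the other hand,

$$B_{ij}=\Big\|\frac{\mu_i+\mu_j}2\Big\|_2^2-\|v\|_2^2\ge\frac{y^2}L-\|v\|_2^2,\qquad M_{ij}\le\sum_b\min\{\mu_i(b),\mu_j(b)\}=y-\|v\|_1.$$

Consequently

$$E_{ij}\ \ge\ \big(y-\|v\|_1-M_{ij}\big)+(1-y)\Big(1-\frac{2y}L\Big)+\sum_b|v_b|\,(1-2|v_b|).$$

All three terms are nonnegative, so all vanish. The second gives $y=1$. Failures put positive mass on every label for each agent, so $|v_b|<1/2$, and the third gives $v=0$. The first then gives $M_{ij}=1$. All agents almost surely send the same label.

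Let $t^*\le0$ be the infimum of those $t$ for which $P(R_i\ne G,\ \tau_i>t)=0$ for every $i$. Suppose $t^*$ is finite. Then the property holds at $t^*$, and agreement gives $P(R_i\ne G,\ \tau_j>t^*)=0$ for $j\ne i$.

Given $\tau_i$, the event $R_i\ne G$ is independent of $\tau_j$. By (10), $P(\tau_j>t^*\mid\tau_i=t)>0$ for $t^*-\sigma<t\le t^*$. So $R_i=G$ almost surely at those counts too, contradicting the choice of $t^*$. Hence $t^*=-\infty$ and $R_i=G$ almost surely.

An agent can report $G$ at zero effort and keep its score, so all equilibrium efforts are zero. Conversely, against peers who report $G$, that label has gain $1-1/L+\beta$ per peer. Every other report gains less, so the stated profile is an equilibrium. □

*Proof of Proposition 7.* Score (7) is additive in agent $i$'s reports. Suppose peer $j$ sends every available answer. Answer-independence gives $\mu_j(b)=x_j\pi_j(b)$. At answer $z$ and context $C_i$, the gain against $j$ from sending $b$ instead of $\perp$ is

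$$x_j\,P(j\text{ does not fail}\mid C_i)\,\big[P(Z_j=b\mid Z_i=z)-\pi_j(b)\big].$$

The bracket is negative for $b\ne z$. It sums to zero over $b$, so it is positive for $b=z$. Sending $z$ is therefore optimal against every peer at every context. □
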